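# Hermite rings: the complex eigenvalues of nonlinear random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The post-activation matrix $Y=f(WX)$ of a random layer is usually studied through its singular values. When the layer has as many neurons as there are samples, $Y$ also has eigenvalues, and we ask where they lie. Let $W$ and $X$ be Gaussian, and let the size $n$ of $Y$ be polynomial in the input dimension $d$. We prove that the eigenvalues of $Y/\sqrt n$ form concentric rings, one for each Hermite coefficient $f_j$ of the activation. The ring of degree $j$ has area $\pi f_j^2$ and carries eigenvalues at the scale $d^j/j!$. Their density is the sum of a Euclidean and a hyperbolic area form. The rings continue inward until $d^j$ reaches $n$, and we also find the law in the remaining disc. The activation need not be continuous. Since the rings contain a vanishing fraction of the spectrum, we must evaluate log-determinants with an error far below $n$. We do this by a capacity argument that switches on one row at a time.

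**Keywords:** Random features, non-Hermitian random matrices, Hermite expansion.

## 1. Introduction

Networks with random weights describe learning systems at initialization and underlie random feature methods. Their simplest component is the matrix $Y=f(WX)$. Pennington and Worah (2017) computed its limiting singular value distribution when all dimensions are proportional. The answer involves just two numbers: the Gaussian variance $\eta$ of $f$ and its squared linear coefficient $\zeta$. When $\zeta=0$, the distribution is that of a matrix with independent entries, and they called the transformation isospectral.

Singular values do not determine eigenvalues, and the difference is large when the size $n$ of a square $Y$ greatly exceeds the input dimension $d$. If $d^j\ll n$, the degree-$j$ part of $f$ contributes to $Y/\sqrt n$ a matrix with about $d^j/j!$ singular values of order $\sqrt{n/d^j}$. In symmetric kernel matrices such components produce eigenvalues that escape to infinity. Here the left and right singular vectors come from independent sources. The eigenvalues might escape, fall back into the bulk, or stop in between. We show that they stop in between, each degree in its own annulus.

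### 1.1 Our contribution

Write $\zeta_j=f_j^2$ and $\eta_j=\sum_{k\ge j}\zeta_k$, so that $\zeta_1=\zeta$ and $\eta_1=\eta$. Our main result is that, whenever $d^j\ll n$, the annulus $\eta_{j+1}<|z|^2<\eta_j$ contains eigenvalues with asymptotic density

$$\frac{d^j}{\pi\,j!}\left[\frac1{\zeta_j}+\frac{\eta_{j+1}}{(|z|^2-\eta_{j+1})^2}\right].$$

The same proof gives the law of the bulk, including in the proportional regime.

### 1.2 Applications of our results

Ordered by size, the squared moduli of the eigenvalues form a staircase. Its levels are the errors of best polynomial approximation to $f$. The spectrum of a single matrix therefore reveals $|f_j|$ for every degree with $d^j\ll n$. We also work out the rings of the sign function and of the isospectral activation tested by Pennington and Worah.

### 1.3 Related work

Benigni and Péché (2021) extended the singular value law beyond Gaussian entries. Polynomial scalings were treated by Misiakiewicz (2022), Lu and Yau (2022) and Dubova et al. (2023) for symmetric kernel matrices, and by Hu et al. (2024) for random feature regression. These works concern Hermitian matrices.

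Limiting laws for non-Hermitian matrices with dependent entries are known for invariant ensembles (Guionnet et al., 2011), decaying correlations (Alt and Krüger, 2021), certain independent rows (Connell and Patel, 2018), and polynomials in Ginibre matrices (Cook et al., 2022; Han, 2026). Our bulk law is the one that the formula of Haagerup and Larsen (2000) predicts from the singular values. The rings lie outside the support of that law.

The closest precedent for the rings is due to Tao (2013). He showed that a rank-one perturbation of diverging norm can give an i.i.d. matrix outliers at the zeros of a Gaussian analytic function; see also Bordenave and Capitaine (2016). In our problem the rank also diverges, several scales coexist, and the perturbation and the bulk are functions of the same variables. We know of no earlier determination of the rings.

Comparing a determinant with its second moment is an established idea. It appears in Barvinok (1999) and Tao and Vu (2015), and Han and Song (2026) use it to find spectral measures of inhomogeneous matrices. Our lower bound is modelled on the capacity argument of Gurvits (2008). We also use the distance argument of Rudelson and Vershynin (2008), the small-ball method of Lecué and Mendelson (2017), and Gaussian integration by parts in the manner of Nourdin and Peccati (2009).

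## 2. Preliminaries

### 2.1 Notation

Let $W\in\mathbb R^{n\times d}$ have rows $w_i\sim\mathcal N(0,I_d)$ and let $X\in\mathbb R^{d\times n}$ have columns $x_a\sim\mathcal N(0,I_d/d)$, all independent. We let $d\to\infty$ with $d^{1/p_0}\le n\le d^{p_0}$ for a fixed $p_0$. The function $f:\mathbb R\to\mathbb R$ is Borel, not almost everywhere constant, and satisfies $|f(x)|\le Ce^{C|x|}$. We identify functions that agree almost everywhere. We study the eigenvalues $\lambda_1,\dots,\lambda_n$, ordered by decreasing modulus, of

$$A=n^{-1/2}f(WX).$$

The law of $A$ is invariant under transposition. Expand $f=\sum_{k\ge0}f_kH_k$ in orthonormal Hermite polynomials and set, for $j\ge1$,

$$\zeta_j=f_j^2,\qquad \eta_j=\sum_{k\ge j}\zeta_k,\qquad N_j=d^j/j!.$$

Let $\mu(x)=\mathbf Ef(w_1\cdot x)$, $\bar A=\mathbf E[A\mid X]$ and $A^\circ=A-\bar A$. The matrix $\bar A$ has entries $\mu(x_a)/\sqrt n$ and rank at most one. Given $X$, the rows of $A^\circ$ are i.i.d. and centered. We denote their covariance by $\Sigma$ and put $\Sigma_z=\Sigma/|z|^2$.

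A family of vectors is *good* if their lengths are within $d^{-1/3}$ of $1$ and their pairwise cosines are at most $d^{-1/3}$ in absolute value. The families $X$ and $(w_i/\sqrt d)$ are good except with probability $O(n^{-10})$. The growth condition gives $\mathbf E\Sigma_{aa}^2\le C/n^2$, and $\operatorname{tr}\Sigma\le C$ for good $X$.

Constants $c,C>0$ do not depend on $n$, and inequalities are asserted for large $n$. "With high probability" means with probability tending to one.

### 2.2 Eigenvalues and the logarithmic potential

Let $D(z)=\det(I-A/z)$. The function $\log|D|^2$ is subharmonic on $\mathbb C\setminus\{0\}$, where

$$\frac1{4\pi}\Delta\log|D|^2=\sum_i\delta_{\lambda_i},\qquad \frac1{2\pi}\int_0^{2\pi}\log|D(Re^{\mathrm i\vartheta})|\,d\vartheta=\sum_i\log_+\frac{|\lambda_i|}{R}.\tag{1}$$

To count eigenvalues at a scale $N$, we need $\log|D|^2$ up to an error $o(N)$.

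### 2.3 Second moment method

If $P$ is deterministic and $E$ has i.i.d. centered rows $E_i$ with $\mathbf E[E_i^*E_i]=S$, then

$$\mathbf E|\det(P-E)|^2=\int_0^\infty e^{-t}\det(P^*P+tS)\,dt.\tag{2}$$

For $P=I$, expand in principal minors $\det E_{JJ}$. Distinct minors are orthogonal, because some row occurs in just one of them. Also $\mathbf E|\det E_{JJ}|^2=|J|!\det S_{JJ}$. Both sides therefore equal $\sum_kk!\,\mathsf e_k(S)$, where $\mathsf e_k$ is the $k$th elementary symmetric function of the eigenvalues. For invertible $P$, apply this to $EP^{-1}$. The general case follows by continuity.

Define

$$U(z)=\max_{t\ge0}\big\{\log\det(I+t\Sigma)-t|z|^2\big\}.$$

Since $k^ke^{-k}\mathsf e_k(\Sigma_z)\le e^{U(z)}$, Stirling's formula gives

$$\int_0^\infty e^{-t}\det(I+t\Sigma_z)\,dt\le Cn^2e^{U(z)}.\tag{3}$$

This will bound $\log|D|^2$ from above. Most of our work goes into the matching lower bound.

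## 3. The eigenvalues of $A$

### 3.1 Main result

For $x\ge0$, let $h_j(x)$ be the larger root of

$$(h-\eta_{j+1})(h+\zeta_jx)=\zeta_jh.\tag{4}$$

**Theorem 1.** *Fix $j\ge1$ and suppose that $N_j/n\to\phi\in[0,\infty]$.*

*(a) (Rings.) Let $\phi=0$. If $\varphi$ is bounded, continuous, and zero on a neighbourhood of the disc $|z|^2\le\eta_{j+1}$, then in probability*

$$\frac1{N_j}\sum_{i=1}^n\varphi(\lambda_i)\longrightarrow\frac1\pi\int_{\eta_{j+1}<|z|^2<\eta_j}\varphi(z)\left[\frac1{\zeta_j}+\frac{\eta_{j+1}}{(|z|^2-\eta_{j+1})^2}\right]d^2z.\tag{5}$$

*The limit is zero if $\zeta_j=0$. In particular, for $\eta_{j+1}<s<\eta_j$,*

$$\frac{\#\{i:|\lambda_i|^2>s\}}{N_j}\longrightarrow\frac{s\,(\eta_j-s)}{\zeta_j\,(s-\eta_{j+1})}.\tag{6}$$

*(b) (Central disc.) Let $\phi>0$ and $d^{j-1}=o(n)$. Then $n^{-1}\sum_i\delta_{\lambda_i}$ converges weakly in probability to the rotation-invariant law under which $|z|^2$ is distributed as $V\,h_j\big((1-V)/\phi\big)$, with $V$ uniform on $[0,1]$.*

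### 3.2 Limiting cases

#### 3.2.1 The two terms in the ring density

If $f$ is a polynomial of degree $j$, then $\eta_{j+1}=0$ and (5) is a circular law for $N_j$ eigenvalues. Otherwise there is a second term. It is the hyperbolic area form of the exterior of the inner circle, familiar as the zero intensity of the matrix-valued Gaussian power series of Krishnapur (2009). Its mass diverges at the inner circle, where the next, much more numerous, population begins.

#### 3.2.2 The central disc

If $\zeta_j=0$ or $\phi=\infty$, part (b) is the uniform law on the disc of radius $\sqrt{\eta_j}$. If $f(x)=x$ and $d=n$, it gives $|z|=V$, the known law for a product of two independent matrices (O'Rourke and Soshnikov, 2011).

## 4. Proof of Theorem 1

In case (a), put $N=N_j$, $\Omega=\{|z|^2>\eta_{j+1}\}$ and

$$\Lambda(\theta)=\log(1+\theta\zeta_j)+\theta\eta_{j+1}.$$

In case (b), put $N=n$, $\Omega=\mathbb C\setminus\{0\}$ and

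$$\Lambda(\theta)=\int\log(1+\theta\eta_{j+1}+\theta\zeta_jx)\,d\pi_\phi(x).$$

Here $\pi_\phi$ is the Marchenko–Pastur law with mean $1$ and variance $1/\phi$, and $\pi_\infty=\delta_1$. In both cases let $u(s)=\max_{\theta\ge0}\{\Lambda(\theta)-\theta s\}$. We will show that $N^{-1}\log|D(z)|^2\to u(|z|^2)$ on $\Omega$.

### 4.1 The rows of $A$

**Definition 2.** *Let $\rho=d^{-1/4}$. A random vector $y$ with at most $n$ coordinates is* regular *if $y_a=f(m_a+\sigma_ag_a)$, where $g_a=w\cdot u_a$ for a standard Gaussian vector $w$ and unit vectors $u_a$, and where $|m_a|$, $|\sigma_a-1|$ and $|u_a\cdot u_b|$ for $a\ne b$ are all at most $\rho$.*

Given a good $X$, each row of $\sqrt nA$ is regular. The next two lemmas are proved in the appendices.

**Lemma 3.** *Let $y$ be regular with covariance $\Phi$, and let $T$ be a real-linear map into a Hilbert space. Put $q=\|T(y-\mathbf Ey)\|^2$ and $\kappa=\mathbf Eq$.*

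*(i) $\mathbf E\|Ty\|^4\le C(\mathbf E\|Ty\|^2)^2$ and $\mathbf Eq^2\le C\kappa^2$.*

*(ii) If $\|T\Phi T^*\|\le1$, then $\mathbf P(q\le\epsilon\kappa)\le C(\epsilon+\kappa^{-1}+\rho)^c$ for all $\epsilon>0$.*

*(iii) Fix $\epsilon,c_1>0$. If $\|T\Phi T^*\|\le1$ and at most $\epsilon n$ eigenvalues of $\Phi$ lie in $(0,c_1)$, then $\operatorname{Var}\sqrt q\le C\epsilon n$ for large $n$, with $C$ absolute.*

*(iv) If $f$ is not a polynomial and $\epsilon_n\to0$, then $\mathbf P(|\nu\cdot y-b|\le\epsilon_n)\to0$, uniformly over regular $y$, real $b$, and real unit vectors $\nu$ with $\|\nu\|_\infty\le\epsilon_n$.*

**Lemma 4.** *For each $\theta\ge0$, $N^{-1}\log\det(I+\theta N\Sigma)\to\Lambda(\theta)$ in probability. For $z\in\Omega$, $U(z)/N\to u(|z|^2)$ in $L^1$. For good $X$, $U\le CN$ on each compact subset of $\Omega$. In case (b), for each $\epsilon>0$ there is $c_1>0$ such that, with high probability, at most $\epsilon n$ eigenvalues of $n\Sigma$ lie in $(0,c_1)$.*

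We also use the inequality of Carbery and Wright (2001): a nonzero real polynomial $P$ of degree at most $k$ in Gaussian variables satisfies

$$\mathbf P(|P|\le\epsilon\|P\|_2)\le C_k\epsilon^{1/k}.\tag{7}$$

### 4.2 Switching on the rows

Fix $z\in\Omega$. Let $\delta=n^{-70}$, $B=I-A^\circ/z$ and $Z_0=\det(B^*B+\delta\Sigma_z)$. The central estimate is the following.

**Proposition 5.** *For each fixed $\theta>0$,*

$$\mathbf E\log Z_0\ge\mathbf E\log\det(I+\theta N\Sigma)-\theta N|z|^2-o(N).$$

Let $b_i$ be the rows of $B$ and $e_i$ the coordinate vectors. For $0\le m\le n$ and $\gamma>0$, define

$$\Gamma=\Sigma_z+\frac1\gamma\sum_{i\le m}e_ie_i^*+\frac1\delta\sum_{i>m}b_i^*b_i,\qquad Z_m(\gamma)=\gamma^m\delta^{n-m}\det\Gamma.$$

Thus $Z_n(\gamma)=\det(I+\gamma\Sigma_z)$ and $Z_0(\gamma)=Z_0$. For $m\ge1$ put

$$R=(\Gamma-\gamma^{-1}e_me_m^*)^{-1},\quad r=R_{mm},\quad \omega_a=1-\gamma^{-1}(\Gamma^{-1})_{aa},\quad K=\sum_{a\le m}\omega_a,$$

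and write $\omega=\omega_m=\gamma/(\gamma+r)$. None of these quantities depends on $w_m$.

The inverses exist almost surely. Indeed, a null vector $v$ of $\Gamma-\gamma^{-1}e_me_m^*$ lies in $\ker\Sigma$, so $A^\circ v=0$. Hence $v_i=0$ for $i\ne m$, and $\Sigma_{mm}>0$ forces $v=0$.

We record two facts. First, a Schur complement shows that $Z_m(\gamma)$ is a constant multiple of $\det(I+\gamma S)$ for some $S\succeq0$, described in Section 4.3. Hence

$$\log Z_m(\gamma)\text{ is concave in }\gamma,\text{ with derivative }K/\gamma.\tag{8}$$

Second, in the identity $\operatorname{tr}(\Gamma\Gamma^{-1})=n$, each of the $n$ rank-one terms of $\Gamma$ contributes at most $1$, and the first $m$ contribute $1-\omega_a$. Therefore

$$\operatorname{tr}(\Sigma_zR)\ge\operatorname{tr}(\Sigma_z\Gamma^{-1})\ge K.\tag{9}$$

Now switch on row $m$. Conditionally on everything but $w_m$, the vector $R^{1/2}(e_m-b_m^*)$ is centered with covariance $R^{1/2}\Sigma_zR^{1/2}\preceq I$. Let $\xi$ be its coordinate along the unit vector $R^{1/2}e_m/\sqrt r$, and let $q$ be the squared length of its orthogonal component. The matrix determinant lemma gives

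$$\frac{Z_{m-1}(\gamma)}{Z_m(\gamma)}=\frac{\delta+b_mRb_m^*}{\gamma+r}=\frac{\delta+q+|\sqrt r-\xi|^2}{\gamma+r}.\tag{10}$$

Write $\mathbf E_w$ for expectation over $w_m$. By (9),

$$\mathbf E_w\xi=0,\qquad\mathbf E_w|\xi|^2\le1,\qquad K-1\le\kappa:=\mathbf E_wq\le n.\tag{11}$$

For good $X$, parts (i)–(iii) of Lemma 3 apply to this $q$.

The plan is as follows. Replacing the numerator of (10) by its mean would give a gain in $\log Z$ of about $(K/m)\log(K/\gamma)$ or more. Shrinking $\gamma$ in proportion to $m$ costs $K/m$. The difference is at least $-\gamma/m$ whatever $K$ is, so we never need to compute $K$. In the rings, however, we have no concentration estimate for $q$. We show instead that $\omega$ is small, which makes the logarithm nearly linear in $q$.

### 4.3 Leverage scores

Let $\mathcal G=\sigma(w_i,x_i:i>m)$ and $\bar K=\mathbf E[K\mid\mathcal G]$.

**Lemma 6.** *We have $\mathbf E[\omega\mid K,\mathcal G]=K/m$ and $\operatorname{Var}(K\mid\mathcal G)\le m$. If $m\ge3$ and $(w_i/\sqrt d)_{i>m}$ is good, then*

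$$\mathbf E[\omega^2\mid\mathcal G]\le C\Big(\frac{\bar K+\gamma}m\Big)^2+\frac2m.$$

**Proof.** In the Hilbert space $L^2(\mathcal N(0,I_d))\oplus\mathbb C^{n-m}$, let

$$c_a=\Big(\frac{f(\langle\,\cdot\,,x_a\rangle)-\mu(x_a)}{z\sqrt n},\ \delta^{-1/2}(B_{ia})_{i>m}\Big).$$

Their Gram matrix is $\Sigma_z+\delta^{-1}\sum_{i>m}b_i^*b_i$. For $a\le m$, let $v_a$ be the component of $c_a$ orthogonal to $c_{m+1},\dots,c_n$. The Schur complement $S$ is the Gram matrix of the $v_a$, so $\omega_a$ is the leverage score $[\gamma S(I+\gamma S)^{-1}]_{aa}$.

Given $\mathcal G$, the $v_a$ are i.i.d. Exchangeability gives the first claim. Adding one vector to a family increases its total leverage by an amount in $[0,1]$, so the Efron–Stein inequality gives the second.

For the third, project out the vector $(0,\mathbf 1)$ as well. Call the resulting vectors $v_a'$ and their scores $\omega_a'$. This subtracts from $S$ a positive semidefinite matrix of rank at most one. Hence $\omega_a'\le\omega_a$ and $\sum_a(\omega_a-\omega_a')\le1$, and so

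$$\mathbf E[\omega^2\mid\mathcal G]\le\mathbf E[\omega_m'^2\mid\mathcal G]+2/m.$$

The extra projection removes the centering in the second component. Thus $v_m'=Ty+v''$, where $T$ is $\mathcal G$-measurable, $y=(f(w_i\cdot x_m))_{i>m}$ is regular given $\mathcal G$, and $\|v''\|^2\le(\Sigma_z)_{mm}$.

For $J\subset\{1,\dots,m-1\}$ put

$$\chi_J=\gamma\Big\langle v_m',\Big(I+\gamma\sum_{a\in J}v_a'v_a'^*\Big)^{-1}v_m'\Big\rangle.$$

The score of $m$ within the family $J\cup\{m\}$ is $\chi_J/(1+\chi_J)$. It is at least $\omega_m'$, and by exchangeability its mean given $\mathcal G$ is at most $\bar K/(|J|+1)$.

Let $\mathbf E_x$ denote expectation over $x_m$. Lemma 3(i) and $\mathbf E\|v''\|^4\le C/n^2$ give

$$\mathbf E_x\chi_J^2\le C(\mathbf E_x\chi_J+\gamma/n)^2.$$

Set $\bar\chi_J=\min(1,\mathbf E_x\chi_J)+\gamma/n$. Then $\mathbf E_x\omega_m'^2\le C\bar\chi_J^2$ for every $J$. When $\mathbf E_x\chi_J\ge\gamma/n$, the Paley–Zygmund inequality gives $\min(1,\mathbf E_x\chi_J)\le C\,\mathbf E_x[\chi_J/(1+\chi_J)]$. Consequently

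$$\mathbf E[\bar\chi_J\mid\mathcal G]\le C\bar K/(|J|+1)+2\gamma/n.$$

Split $\{1,\dots,m-1\}$ into two nearly equal parts $J_1,J_2$. We have $\mathbf E_x\omega_m'^2\le C\bar\chi_{J_1}\bar\chi_{J_2}$, and the two factors are independent given $\mathcal G$. Taking expectations finishes the proof. ∎

### 4.4 The gain from one row

**Lemma 7.** *Fix $L\ge1$. Let $n^c\le\gamma\le n^2$, $r>0$ and $\omega=\gamma/(\gamma+r)$. Let $\xi,x$ be possibly dependent random variables with $\mathbf E\xi=0$, $\mathbf E|\xi|^2\le1$ and $\delta/\gamma\le x\le2L$. Then*

$$G=\mathbf E\log\frac{\gamma x+|\sqrt r-\xi|^2}{\gamma+r}$$

*satisfies, uniformly in these data,*

$$G\ge\omega\,(\mathbf E\log x-o(1))-n^{-2},\tag{12}$$

$$G\ge\omega\,(\mathbf Ex-1-4L^2\omega-o(1))-n^{-2}\quad\text{if }\omega\le\tfrac12.\tag{13}$$

**Proof.** If $r<\gamma^{1/4}$, then $1-\omega\le\gamma^{-3/4}$. In this case (12) follows from $G\ge\mathbf E\log x+\log\omega$ and $|\log x|\le C\log n$, and (13) is vacuous.

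Let $r\ge\gamma^{1/4}$ and $\Xi=2\sqrt r\operatorname{Re}\xi/(\gamma x+r)$. Pointwise,

$$\log\frac{\gamma x+|\sqrt r-\xi|^2}{\gamma x+r}\ge-\Xi-16\big(1+\log(1+r/\delta)\big)\frac{|\xi|^2}r.$$

For $|\xi|\le\sqrt r/4$, this follows from $\log(1-\Xi)\ge-\Xi-\Xi^2$. For $|\xi|>\sqrt r/4$, the left side is at least $-\log(1+r/\delta)$ and $|\Xi|\le8|\xi|^2/r$.

Since $\xi$ is centered,

$$|\mathbf E\Xi|=\frac2{\sqrt r}\Big|\mathbf E\Big[\frac{\gamma x}{\gamma x+r}\operatorname{Re}\xi\Big]\Big|\le\frac{4L\omega}{\sqrt r}.$$

The other term has mean $o(\omega)$ if $r\le n^3$, because $1/r\le2\omega\gamma^{-1/4}$. It has mean at most $n^{-2}$ if $r>n^3$. Therefore

$$G\ge\mathbf E\log(1-\omega+\omega x)-o(\omega)-n^{-2}.$$

Concavity of the logarithm gives (12). The bound $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$ gives (13). ∎

**Proof of Proposition 5.** Let $t=\theta N|z|^2$ and $\gamma_m=\sqrt t+tm/n$. At step $m$ take $\gamma=\gamma_m$. Let $G_m$ be the quantity in Lemma 7, computed under $\mathbf E_w$ with $x=\delta/\gamma+\min(q/\gamma,L)$. The constant $L$ is chosen below. By (8),

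$$\log Z_m(\gamma_{m+1})-\log Z_m(\gamma_m)\le K/m.$$

Telescoping with (10) gives

$$\mathbf E\log Z_0\ge\mathbf E\log\det(I+t\Sigma_z)+\sum_{m=1}^n\mathbf E[G_m-K/m].\tag{14}$$

Fix $\epsilon\in(0,1/3)$. Write $\tau=K/\gamma$ and $\psi(\tau)=\min(\log\tau,2)$. All errors below are uniform in $m$.

*Step 1: a bound for $G_m$.* Let $\mathcal E$ be the event that $X$ is good and $K\ge\sqrt\gamma$. On $\mathcal E$, (11) and Lemma 3(ii) give

$$\ell:=\mathbf E_w\log_+\frac\kappa{\delta+q}\le\int_0^{\log(n/\delta)}\mathbf P_w(q\le e^{-s}\kappa)\,ds\le C_0,\tag{15}$$

because the integrand is at most $Ce^{-cs}+n^{-c}$. Moreover,

$$\mathbf E_w\log x\ge\log\min(\tau,L)-\ell-o(1).\tag{16}$$

Put $\tau_0=e^{C_0+2}$. Let $x'=(K-1)q/(\gamma\kappa)$, so that $x\ge x'-x'^2/L$. By Lemma 3(i), we can fix $L=L(\epsilon)\ge\tau_0$ such that $\mathbf E_wx\ge\tau-\epsilon$ whenever $\tau<\tau_0$.

We claim that on $\mathcal E$,

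$$G_m\ge\omega\big(\psi(\tau)-2\epsilon-\beta\big)-n^{-2},\qquad\beta=\min(\ell,C_\epsilon\omega)\,\mathbf 1_{\mathcal E\cap\{\tau<\tau_0\}},\tag{17}$$

where $C_\epsilon=4L^2+2C_0$. For $\tau\ge\tau_0$ this follows from (12) and (16). For $\tau<\tau_0$, those two inequalities give the bound with $\ell$ in place of $\beta$. That implies the bound with $C_\epsilon\omega$ when $\omega>\frac12$. When $\omega\le\frac12$, the bound with $C_\epsilon\omega$ follows from (13) and $\tau-1\ge\log\tau$.

Off $\mathcal E$, (12) gives $G_m\ge-C\omega\log n-n^{-2}$. By Lemma 6,

$$\mathbf E[\omega\mathbf 1_{\mathcal E^c}]\log n\le(\sqrt\gamma/m+Cn^{-10})\log n=o(\gamma/m).$$

Using Lemma 6 again, we obtain

$$\mathbf E[G_m-K/m]\ge\frac\gamma m\,\mathbf E\big[\tau(\psi(\tau)-1-2\epsilon)\big]-\mathbf E[\omega\beta]-o(\gamma/m).\tag{18}$$

*Step 2: the error term.* For every $m$ we have $\mathbf E[\omega\beta]\le C_0\tau_0\gamma/m$. For $m\ge\epsilon n$ we show that

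$$\mathbf E[\omega\beta]\le\epsilon\,(\mathbf EK+\gamma)/m+o(\gamma/m).\tag{19}$$

We may discard the event that $(w_i/\sqrt d)_{i>m}$ is not good. Fix a small $\epsilon'>0$.

On $\{\bar K\le\epsilon'm\}$, combine Lemma 6 with $\mathbf E[\omega^2\mid\mathcal G]\le\bar K/m\le\epsilon'$. Since $\min(a,b)\le\sqrt{ab}$,

$$\mathbf E[\omega^2\mid\mathcal G]\le C\sqrt{\epsilon'}\,(\bar K+\gamma)/m+2/m.$$

If $CC_\epsilon\sqrt{\epsilon'}\le\epsilon$, this event contributes at most the right side of (19).

On $\{\bar K>\epsilon'm\}$, Chebyshev's inequality gives $K\ge\epsilon'm/2$ except with probability $O(1/m)=o(\gamma/m)$. It remains to consider $\epsilon'm/2\le K<\tau_0\gamma$. In case (a) this is impossible, since $\gamma=o(n)$.

In case (b) it forces $\kappa\ge cn$. Lemmas 3(iii) and 4 then give $\operatorname{Var}_w\sqrt q=o(\kappa)$, uniformly outside a set of $X$ of vanishing probability. The integrand in (15) therefore tends to zero for each $s>0$, and $\ell=o(1)$. The contribution is $o(1)$, which is $o(\gamma/m)$ in this case. This proves (19).

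*Step 3: summation.* For all $\tau>0$ we have $\tau(\psi(\tau)-1-3\epsilon)\ge-e^{3\epsilon}$. So the $m$th term of (14) is at least $-(e^{3\epsilon}+\epsilon+o(1))\gamma_m/m$ for $m\ge\epsilon n$. For smaller $m$ it is at least $-C\gamma_m/m$, with $C$ independent of $\epsilon$. Since $\gamma_m/m=t/n+\sqrt t/m$, the sum is at least $-(1+C\epsilon)t-o(t)$. Now let $\epsilon\to0$. ∎

### 4.5 The smallest singular value

We next remove the regularization $\delta$. Let $\lambda_X=n^{-1/2}\sum_a\mu(x_a)$ and $\lambda_W=n^{-1/2}\sum_i\mu(w_i/\sqrt d)$. Call $z$ *exceptional* if it is within $1/n$ of one of these two numbers.

**Proposition 8.** *For fixed $z\ne0$, the probability that $z$ is not exceptional and $s_{\min}(z-A)\le n^{-30}$ tends to zero.*

**Proof.** Write $\|v\|_\Sigma^2=v^*\Sigma v$. We first show the following. With high probability, either $|z-\lambda_X|\le1/n$, or every unit $v$ with $|(z-A)v|\le n^{-20}$ satisfies

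$$\|v\|_\Sigma\ge n^{-4}\qquad\text{and}\qquad\#\{a:|v_a|\ge n^{-7}\}>\alpha n,\tag{20}$$

where $\alpha>0$ is a constant.

Condition on a good $X$ with $|z-\lambda_X|>1/n$. Markov's inequality for Frobenius norms shows that, with high probability, $\|A\|\le n$ and $|A^\circ v|\le n^{3/2}\|v\|_\Sigma$ for all $v$. The matrix

$$(z-\bar A)^{-1}=z^{-1}\big(I+\bar A/(z-\lambda_X)\big)$$

has norm at most $Cn^{3/2}$. So $|A^\circ v|\ge cn^{-3/2}$, which gives the first inequality.

For the second, consider the sets $\{a:|a\cdot\nu|\ge\|\nu\|_\Sigma/2\}$, where $\nu$ is real with at most $\alpha n$ nonzero entries. By Lemma 3(i) and Paley–Zygmund, each contains a given row of $A$ with probability at least some $c_2>0$. Each is a union of two half-spaces in at most $\alpha n$ coordinates. Together they therefore cut out at most $\mathcal S=(C/\alpha)^{C\alpha n}$ subsets of any $n$ points.

The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) bounds the probability that some empirical frequency deviates by more than $c_2/2$ by $8\mathcal Se^{-nc_2^2/128}$. So for small $\alpha$, with high probability each set contains at least $c_2n/2>\alpha n$ rows.

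Suppose the second inequality in (20) fails. Set the coordinates of $v$ of modulus below $n^{-7}$ to zero, obtaining $v'$. Then $|(z-A)v'|\le n^{-5}$ and $\|v'\|_\Sigma\ge n^{-4}/2$. Taking $\nu$ to be the real or imaginary part of $v'$, we find $i$ outside the support of $v'$ with $|(Av')_i|\ge\|v'\|_\Sigma/3>n^{-5}$. This contradiction proves (20). The same argument applies to $A^T$, with $\lambda_W$ in place of $\lambda_X$.

Now suppose that $s_{\min}(z-A)\le n^{-30}$. By (20) for $A^T$, more than $\alpha n$ rows of $z-A$ lie within $n^{-23}$ of the span of the other rows. By exchangeability and Markov's inequality, it suffices to show that the first row does so, with $z$ not exceptional, with probability $o(1)$.

Choose a unit vector $v$ annihilated by rows $2,\dots,n$, as a measurable function of those rows. On the event in question, $|(Av)_1-zv_1|\le n^{-23}$, so (20) holds apart from an event of vanishing probability. Since $w_1$ is independent of $(X,v)$, it is enough to prove that

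$$\mathbf P\big(|(Av)_1-zv_1|\le n^{-23}\,\big|\,X,v\big)\to0\tag{21}$$

uniformly over good $X$ and $v$ satisfying (20).

If $f$ is a polynomial, the real or imaginary part of $(Av)_1$ has standard deviation at least $n^{-4}/2$, and (7) gives (21).

Otherwise, choose $\nu\in\{\operatorname{Re}v,\operatorname{Im}v\}$ with at least $\alpha n/2$ coordinates of modulus at least $n^{-7}/2$. Order its coordinates by decreasing modulus and let $T_s=\sum_{a\ge s}\nu_a^2$. For $s\le\log^2n+1$ we have $n^{-14}/4\le T_s\le1$. Hence some $s\le\log^2n$ satisfies $\nu_s^2\le T_s/\sqrt{\log n}$, since otherwise $T_s$ would fall below $\exp(-\frac12\log^{3/2}n)$.

Let $\Pi$ project onto the span of $x_1,\dots,x_{s-1}$. Goodness gives $|\Pi x_a|\le Cd^{-1/3}\log n$ for $a\ge s$. Also $|\Pi w_1|\le\log^2n$ with high probability. Given such a value of $\Pi w_1$, the first $s-1$ entries of the row are fixed and $(f(w_1\cdot x_a))_{a\ge s}$ is regular. Lemma 3(iv), applied to $(\nu_a/\sqrt{T_s})_{a\ge s}$, gives (21). ∎

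### 4.6 From potentials to eigenvalues

Let $A'$ be an independent copy of $A^\circ$ given $X$. The polynomial $t\mapsto\det(B^*B+t\delta\Sigma_z)$ has nonnegative coefficients, so (2) gives $Z_0\le\mathbf E_{A'}|\det(B-\sqrt\delta A'/z)|^2$. Applying (2) again, and then (3),

$$\mathbf E[Z_0\mid X]\le C(1+\delta)^nn^2e^{U(z)}.$$

By Lemma 4, the positive part of $N^{-1}\log Z_0-u(|z|^2)$ tends to zero in mean. Proposition 5, Lemma 4 and Fatou's lemma give $\liminf N^{-1}\mathbf E\log Z_0\ge u(|z|^2)$. Therefore

$$N^{-1}\log Z_0\to u(|z|^2)\quad\text{in }L^1.\tag{22}$$

To restore the mean $\bar A$, note that if $P\succeq0$, $P'\succeq aI$ and $P-P'$ has rank at most two, then

$$\det P\le(1+\|P-P'\|/a)^2\det P'.\tag{23}$$

With (2) and (3), this gives, for good $X$ and locally uniformly in $z$,

$$\mathbf E[|D(z)|^2\mid X]\le n^Ce^{U(z)}.\tag{24}$$

In the other direction, let $\tilde B=I-A/z$. If $X$ is good, $\|A\|\le n$ and $s_{\min}(z-A)>n^{-30}$, then (23) gives

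$$Z_0\le\det(B^*B+C\delta I)\le n^C\det(\tilde B^*\tilde B+C\delta I)\le2n^C|D(z)|^2.\tag{25}$$

The exceptional set has area $O(n^{-2})$. So (22), (24), (25) and Proposition 8 show that $N^{-1}\log|D|^2\to u(|z|^2)$ locally in measure on $\Omega$, in probability. By (24), Lemma 4 and the sub-mean inequality for $|D|^2$, these functions are bounded above on each compact set with high probability. Every subsequence has a further subsequence along which both statements hold almost surely.

On a connected domain, a sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ (Hörmander, 1990, Theorem 4.1.9). Hence our convergence holds in $L^1_{\rm loc}(\Omega)$, in probability.

By the first identity in (1), $N^{-1}\sum_i\delta_{\lambda_i}$ converges vaguely on $\Omega$ to $(4\pi)^{-1}\Delta u(|z|^2)$. Since $\Lambda'(0)=\eta_j$, we have $u(s)=0$ for $s>\eta_j$. The second identity in (1), averaged over a range of large radii, then shows that no mass escapes to infinity.

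It remains to compute the limit. Let $\theta(s)$ be the maximizer defining $u(s)$. The limit is rotation invariant, and its mass in $\{|z|^2>s\}$ is $-su'(s)=s\theta(s)$.

In case (a), for $\eta_{j+1}<s<\eta_j$,

$$\theta(s)=\frac1{s-\eta_{j+1}}-\frac1{\zeta_j}.$$

This is (6), and differentiation gives (5).

In case (b), any mass not accounted for on $\Omega$ lies at the origin. For $0<s<\eta_j$, the distribution function of $|z|^2$ is

$$F=1-\theta\Lambda'(\theta)=\int\frac{d\pi_\phi(x)}{1+\theta\eta_{j+1}+\theta\zeta_jx}.$$

The Marchenko–Pastur equation reads

$$\frac1F=1+\theta\eta_{j+1}+\frac{\theta\zeta_j}{1+\theta\zeta_jF/\phi}.$$

Substituting $\theta=(1-F)/s$ shows that $s/F$ is the positive root of (4) at $x=(1-F)/\phi$. This is the stated quantile function. An atom at zero occurs only if $\eta_{j+1}=0$. Its mass is $(1-\phi)_+$ if $\zeta_j>0$ and $1$ otherwise, and the stated quantile function vanishes on the corresponding range. The proof of Theorem 1 is complete. ∎

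## 5. Applications

### 5.1 Reading the activation from the spectrum

The number $\eta_{j+1}$ is the squared Gaussian distance from $f$ to the polynomials of degree at most $j$.

**Corollary 9.** *If $j\ge1$ and $d^j\ll i\ll\min(d^{j+1},n)$, then $|\lambda_i|^2\to\eta_{j+1}$ in probability.*

**Proof.** By part (a), with high probability only $O(d^j)$ eigenvalues have $|\lambda|^2>\eta_{j+1}+\epsilon$. For the lower bound, assume $\eta_{j+1}>0$ and pass to a subsequence on which each $N_k/n$ has a limit in $[0,\infty]$. Let $k>j$ be the first index with $\zeta_k>0$ or $\lim N_k/n>0$. Then $\eta_k=\eta_{j+1}$. Theorem 1 at degree $k$ gives at least $c\min(N_k,n)\gg i$ eigenvalues with $|\lambda|^2>\eta_{j+1}-\epsilon$. ∎

### 5.2 Two activations

For $f=\operatorname{sign}$ we have $\zeta_1=2/\pi$ and $\zeta_3=1/(3\pi)$, and the even coefficients vanish. Let $d^3\ll n\ll d^5$. The bulk is uniform on a disc of radius $\sqrt{1-7/(3\pi)}\approx0.507$. A ring at scale $d^3/6$ extends to radius $\sqrt{1-2/\pi}\approx0.603$. A ring at scale $d$ extends to radius $1$.

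The shifted absolute value $f(x)=(|x|-\sqrt{2/\pi})/\sqrt{1-2/\pi}$ is the isospectral activation of Pennington and Worah. It has $\zeta_1=0$ and $\zeta_2=1/(\pi-2)$. For $n\ll d^2$ its eigenvalues fill the unit disc uniformly, as they would for independent entries. For $d^2\ll n\ll d^4$ the bulk contracts to radius $\sqrt{(\pi-3)/(\pi-2)}\approx0.352$. It leaves behind a ring at scale $d^2/2$ that still reaches the unit circle.

## 6. Conclusions

The complex spectrum of $f(WX)$ separates the Hermite components of the activation. A component of degree $j$ with $d^j\ll n$ has diverging singular values, yet it produces a bounded annulus of eigenvalues. The area of the annulus is $\pi$ times the variance of the component, and its density is given by (5).

The theorem does not control sets of $o(\min(d,n))$ eigenvalues, so it does not determine the spectral radius. We also leave open the transition at the boundary between two rings, and the extension to non-Gaussian weights and data.

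## Appendix A. Hermite expansion and proof of Lemma 3

Fix an integer $k_0$ with $(2\rho)^{k_0}\le n^{-10}$ for large $n$, and with $k_0\ge\deg f$ if $f$ is a polynomial. A function has *Hermite rank* at least $k$ if its coefficients of degree below $k$ vanish.

We use two standard facts (Janson, 1997). All $L^p$ norms, $1\le p<\infty$, are equivalent on Gaussian polynomials of bounded degree. Also, if $\alpha$ has rank at least $k$, conditioning $\alpha(w\cdot u)$ on the projection $\Pi w$ multiplies its $L^2$ norm by at most $|\Pi u|^k$.

Write $y-\mathbf Ey=p+h$, where $p_a$ contains the Hermite degrees $1,\dots,k_0$ in $g_a$ and $h_a$ contains the rest. The vectors $p$ and $h$ are uncorrelated. The functions $f(m_a+\sigma_a\,\cdot\,)$ are bounded in every Gaussian $L^p$ and converge to $f$ in $L^2$, uniformly in $a$. So either $f$ is a polynomial and $h=0$, or

$$cI\preceq\operatorname{Cov}(h)\preceq CI.\tag{S1}$$

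In the latter case we fix $k>3k_0$ with $f_k\ne0$.

**Lemma 10.** *Let $\alpha_a,\beta_a$ be functions of $g_a$ of rank at least $k_0$ with bounded $L^6$ norms, and let $M\succeq0$. Then*

$$\mathbf E\Big(\alpha^TM\beta-\sum_aM_{aa}\mathbf E\alpha_a\beta_a\Big)^2\le C\big(\|M\|_F^2+\rho(\operatorname{tr}M)^2\big).\tag{S2}$$

*If $l\ge3k_0$ is fixed and the $P_a$ are polynomials in $w$ of degree at most $k_0$, then*

$$\mathbf E\Big(\sum_aH_l(g_a)P_a\Big)^2\le C\sum_a\mathbf EP_a^2.\tag{S3}$$

**Proof.** For $a\ne b$, $|\operatorname{Cov}(\alpha_a\beta_a,\alpha_b\beta_b)|\le C\rho$. This handles the diagonal part of (S2). Now expand the square of the off-diagonal part. Terms whose two unordered index pairs coincide contribute $O(\|M\|_F^2)$. In any other term some index $a$ occurs exactly once. The projection of $u_a$ onto the span of the other vectors in that term has length at most $2\rho$, so the expectation is $O(n^{-10})$. These terms total $O(n^{-8}\|M\|_F^2)$.

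In (S3), equivalence of norms bounds the diagonal terms. For $a\ne b$, $\mathbf E[P_aP_b\mid g_a,g_b]$ is a polynomial of degree at most $2k_0$ with coefficients $O(\|P_a\|_2\|P_b\|_2)$. For $i\le2k_0$, the function $x^iH_l(x)$ has rank at least $k_0$. So the $(a,b)$ term is $O(n^{-10}\|P_a\|_2\|P_b\|_2)$. ∎

**Proof of (i).** For real $\nu$, (S2) with $M=\nu\nu^T$ gives $\mathbf E(\nu\cdot h)^4\le C|\nu|^4$. By (S1), $\|\nu\cdot h\|_4\le C\|\nu\cdot h\|_2$. The polynomial $\nu\cdot p+b$ obeys the same bound and is orthogonal to $\nu\cdot h$. Hence $\|\nu\cdot y+b\|_4\le C\|\nu\cdot y+b\|_2$ for every constant $b$. Sum over the coordinates of $Ty$ or $T(y-\mathbf Ey)$ using Minkowski's inequality. ∎

**Proof of (ii).** We may assume that $\kappa^{-1}+\rho\le\epsilon\le1/16$ and prove the bound $C\epsilon^c$.

Suppose first that $\mathbf E\|Th\|^2\le\epsilon^{1/4}\kappa$. Then $\mathbf E\|Tp\|^2\ge\kappa/2$. Outside an event of probability $\epsilon^{1/8}$, the inequality $q\le\epsilon\kappa$ implies $\|Tp\|^2\le4\epsilon^{1/8}\kappa$. Apply (7) to $\|Tp\|^2$.

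Otherwise (S1) holds, and $M=T^*T$ satisfies $\|M\|\le C$ and $c\epsilon^{1/4}\kappa\le\operatorname{tr}M\le C\kappa$. Let $\alpha_a=H_k(g_a)$. By (S2) and (S3), the variable $\alpha^TM(p+h)$ differs from a constant $(f_k+o(1))\operatorname{tr}M$ by an error with mean square at most

$$C(\kappa+\rho\kappa^2)\le C\epsilon^{1/2}(\operatorname{tr}M)^2.$$

By Chebyshev and Cauchy–Schwarz, $q\cdot\alpha^TM\alpha\ge c(\operatorname{tr}M)^2$ except with probability $C\epsilon^{1/2}$. If also $q\le\epsilon\kappa$, then $\alpha^TM\alpha\ge c\epsilon^{-3/4}\operatorname{tr}M$. This has probability at most $C\epsilon^{3/4}$, since $\operatorname{Cov}(\alpha)\preceq2I$. ∎

**Proof of (iii).** Let $\Pi$ be the spectral projection of $\Phi$ onto $[c_1,\infty)$. Then

$$\mathbf E\|T(I-\Pi)(y-\mathbf Ey)\|^2\le\epsilon n,\qquad\|T\Pi\|^2\le1/c_1.$$

Choose a Lipschitz $\tilde f$ with $\|f-\tilde f\|_2^2<c_1\epsilon$, and let $\tilde y_a=\tilde f(g_a)$. For large $n$, the variable $\sqrt q$ is within $2\sqrt{\epsilon n}$ in $L^2$ of $\|T\Pi(\tilde y-\mathbf Ey)\|$. As a function of $w$, the latter has squared Lipschitz constant $O(1+n\rho)=o(n)$. The Gaussian Poincaré inequality finishes the proof. ∎

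**Proof of (iv).** It suffices to treat arbitrary sequences $(y,\nu,b)$ and to pass to subsequences. Let $P=\nu\cdot p$. If $\|P\|_2\to\infty$, the claim follows from (7) and $\|\nu\cdot h\|_2\le C$. So assume that $\|P\|_2$ is bounded.

Fix $\epsilon>0$. Truncate $h$ at a fixed degree, at least $k$, obtaining $\tilde h$ with $\mathbf E(\nu\cdot(h-\tilde h))^2\le\epsilon^3$. Let

$$V=\nu\cdot(\mathbf Ey+p+\tilde h),\qquad H=\sum_a\nu_aH_k(g_a),\qquad M_{aa'}=\nu_a\nu_{a'}\,u_a\cdot u_{a'}.$$

Then $M\succeq0$, $\operatorname{tr}M=1$ and $\|M\|_F^2\le\epsilon_n^2+\rho^2$. We have

$$\frac{\nabla H\cdot\nabla V}{\sqrt k}=\sum_aH_{k-1}(g_a)\,\nu_a(u_a\cdot\nabla P)+\sum_{a,a'}M_{aa'}H_{k-1}(g_a)\,\tilde h_{a'}'(g_{a'}).$$

The matrix $\sum_a\nu_a^2u_au_a^T$ has the same nonzero eigenvalues as $M$. By (S3), the first sum therefore has mean square at most $C\|M\|\,\mathbf E|\nabla P|^2\to0$. By (S2), the second tends to $\sqrt kf_k$ in $L^2$.

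Let $\varphi(x)=\max(-2\epsilon,\min(x-b,2\epsilon))$. Since $H$ lies in the $k$th Wiener chaos, integration by parts gives

$$\mathbf E[\varphi'(V)\,\nabla H\cdot\nabla V]=k\,\mathbf E[H\varphi(V)].$$

Hence $|f_k|\,\mathbf P(|V-b|\le2\epsilon)\le C\epsilon+o(1)$. The truncation error exceeds $\epsilon$ with probability at most $\epsilon$. Let $\epsilon\to0$. ∎

## Appendix B. The row covariance and proof of Lemma 4

Let $u_a=x_a/|x_a|$, and let $f_{a,k}$ be the Hermite coefficients of $f(|x_a|\,\cdot\,)$. Then

$$n\Sigma_{ab}=\sum_{k\ge1}f_{a,k}f_{b,k}(u_a\cdot u_b)^k.$$

Split $\Sigma=\Sigma_<+\Sigma_=+\Sigma_>$ into the positive semidefinite parts with $k<j$, $k=j$ and $k>j$. For good $X$ they have the following properties.

- The matrix $\Sigma_<$ has bounded trace and rank $O(d^{j-1})=o(N)$.
- The diagonal entries of $\Sigma_>$ are uniformly $(\eta_{j+1}+o(1))/n$. Its off-diagonal part has squared Frobenius norm $O(d^{-j-1})$ in probability, because $\mathbf E(u_a\cdot u_b)^{2j+2}\le Cd^{-j-1}$.
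- The matrix $\Sigma_=$ is within $o(1)$ of $\zeta_jQ/n$ in trace norm. Here $Q_{ab}=Q_j(u_a\cdot u_b)$, and $Q_j$ is the Gegenbauer polynomial of the sphere, normalized by $Q_j(1)=1$.

For the last point, note that $f_{a,j}\to f_j$ uniformly. Also $x^j$ is a convex combination of the positive definite kernels $Q_0,\dots,Q_j$, in which the weight of $Q_j$ tends to one.

Let $N'\sim N_j$ be the dimension of the spherical harmonics of degree $j$. Then $Q\succeq0$, $\operatorname{rank}Q\le N'$, $Q_{aa}=1$, and $\mathbf EQ_{ab}^2=1/N'$ for $a\ne b$.

*Case (a).* Let $t=\theta N$. On positive semidefinite matrices, $S\mapsto\log\det(I+tS)$ is monotone, subadditive, and $t$-Lipschitz in trace norm. If $\operatorname{rank}S\le l$, then

$$\log\det(I+tS)\le l\log(1+t\operatorname{tr}S/l).\tag{S4}$$

So, with error $o(N)$, we may drop $\Sigma_<$ and replace $\Sigma_=$ by $\zeta_jQ/n$.

The largest $N'$ eigenvalues $q_i$ of $Q/n$ satisfy

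$$\mathbf E\sum_{i\le N'}(N'q_i-1)^2=N'^2\,\mathbf E\|Q/n\|_F^2-N'\le N'^2/n=o(N).$$

Hence $N^{-1}\log\det(I+t\zeta_jQ/n)\to\log(1+\theta\zeta_j)$ in probability.

Put $P=(I+t\zeta_jQ/n)^{-1}$. Including $\Sigma_>$ adds $\operatorname{tr}(tP\Sigma_>)+O(\|t\Sigma_>\|_F^2)$. In probability, $\|t\Sigma_>\|_F^2=O(t^2/n+t^2d^{-j-1})=o(N)$. Also $\|I-P\|_F^2\le N'$. So the added term is $t\operatorname{tr}\Sigma_>+o(N)=N\theta\eta_{j+1}+o(N)$, as required.

*Case (b).* For $\phi<\infty$ we use the theorem of Misiakiewicz (2022), also contained in Lu and Yau (2022): if $N'/n\to\phi\in(0,\infty)$, the spectral distribution of $Q$ converges to $\pi_\phi$. For $\phi=\infty$ the same conclusion follows from $\mathbf E\|Q-I\|_F^2=o(n)$.

By the three properties above, the spectral distribution of $n\Sigma$ converges in probability to the law of $\eta_{j+1}+\zeta_jx$ under $\pi_\phi$. Its first moment is bounded for good $X$, so the log-determinant converges too.

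The limit has an atom at zero only if $f$ is a polynomial of degree at most $j$. In that case $\operatorname{rank}\Sigma\le\binom{d+\deg f}{d}$, so exact zeros account asymptotically for the whole atom. This gives the assertion about $(0,c_1)$.

*The function $U$.* The functions $\theta\mapsto N^{-1}\log\det(I+\theta N\Sigma)-\theta|z|^2$ are concave. For $z\in\Omega$, their limit tends to $-\infty$ as $\theta\to\infty$. Hence their maxima converge in probability.

By (S4), we always have $0\le U\le n\log_+(\operatorname{tr}\Sigma/|z|^2)$. So the event that $X$ is not good contributes $o(1)$ to $\mathbf EU$, and $U\le CN$ for good $X$ in case (b). In case (a), apply (S4) to $\Sigma_<+\Sigma_=$, which has rank $O(N)$, and use $\operatorname{tr}\Sigma_>=\eta_{j+1}+o(1)$. This gives $U\le CN$ for good $X$ on compact subsets of $\Omega$. Convergence in $L^1$ follows. ∎

## References

J. Alt and T. Krüger. Inhomogeneous circular law for correlated matrices. *J. Funct. Anal.*, 2021.

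A. Barvinok. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. *Random Structures Algorithms*, 1999.

L. Benigni and S. Péché. Eigenvalue distribution of some nonlinear models of random matrices. *Electron. J. Probab.*, 2021.

C. Bordenave and M. Capitaine. Outlier eigenvalues for deformed i.i.d. random matrices. *Comm. Pure Appl. Math.*, 2016.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

C. Connell and P. Patel. The circular law for random matrices with intra-row dependence. arXiv:1801.04659, 2018.

N. Cook, A. Guionnet, and J. Husson. Spectrum and pseudospectrum for quadratic polynomials in Ginibre matrices. *Ann. Inst. Henri Poincaré Probab. Stat.*, 2022.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

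S. Dubova, Y. M. Lu, B. McKenna, and H.-T. Yau. Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime. arXiv:2310.18280, 2023.

A. Guionnet, M. Krishnapur, and O. Zeitouni. The single ring theorem. *Ann. of Math.*, 2011.

L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.*, 2008.

U. Haagerup and F. Larsen. Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.*, 2000.

Y. Han. Brown measure convergence for the spectrum of polynomials in Ginibre matrices. arXiv:2606.01664, 2026.

Y. Han and Z. Song. A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices. arXiv:2611.25547, 2026.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, second edition, 1990.

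H. Hu, Y. M. Lu, and T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160, 2024.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

M. Krishnapur. From random matrices to random analytic functions. *Ann. Probab.*, 2009.

G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.*, 2017.

Y. M. Lu and H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308, 2022.

T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.

I. Nourdin and G. Peccati. Stein's method on Wiener chaos. *Probab. Theory Related Fields*, 2009.

S. O'Rourke and A. Soshnikov. Products of independent non-Hermitian random matrices. *Electron. J. Probab.*, 2011.

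J. Pennington and P. Worah. Nonlinear random matrix theory for deep learning. *Advances in Neural Information Processing Systems*, 2017.

M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.

T. Tao. Outliers in the spectrum of iid matrices with bounded rank perturbations. *Probab. Theory Related Fields*, 2013.

T. Tao and V. Vu. Random matrices: universality of local spectral statistics of non-Hermitian matrices. *Ann. Probab.*, 2015.
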